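# The Exact Bandwidth of $H_\infty$ Detection of Biasing Attacks on Distributed Estimation Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deghat, Ugrinovskii, Shames and Langbort designed linear $H_\infty$ detectors that track essentially constant biases injected into an observer network. We determine how far this attack class can be enlarged for detectors driven by the same outputs. We assume that the linear design is stable and that every sensor channel is noisy. Each $H_\infty$ level above that of the linear design has an explicit threshold frequency. On any closed band below it, the level is attained for all superpositions of sinusoids with finite total amplitude, however many there are and without knowledge of their frequencies. The detector is nonlinear, has infinite memory, and uses innovations from all nodes, possibly delayed. Above the threshold, no causal detector attains the level even at one known frequency. We also characterize the compact frequency sets that linear time-varying detectors can cover; none contains an interval.

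## I. Introduction

Consensus allows an observer to borrow information from its neighbours, and it also allows a corrupted observer to mislead them. Deghat et al. [1] modelled such corruption as an input to the observer dynamics and designed detectors that reconstruct this input. Their guarantee covers attacks that a chosen linear model follows with square-integrable error, such as constants, slow drifts and signals of finite energy.

Later work added mitigation [2], decentralized synthesis [3] and attacks on the detectors [4], while retaining a finite-dimensional linear attack model. Such a model contains finitely many prescribed frequencies. An attacker leaves the admissible class by adding a sinusoid of any other frequency.

This paper asks how much larger the class can be made at a given $H_\infty$ level. We add attacks $\int e^{j\omega t}d\mu(\omega)$, where $\mu$ is an unknown finite measure on a frequency set $\Sigma$. The total variation of $\mu$ enters the error bound like an initial condition. Under Assumption 1 below, we prove three results.

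1. Every level $\gamma$ above that of the detector of [1] has an explicit bandwidth $\sigma(\gamma)>0$. A nonlinear correction, fed by the innovations of all nodes, attains $\gamma$ on any smaller band. No causal detector attains it on a larger one.
2. A linear, possibly time-varying, detector attains some finite level on a compact $\Sigma$ if and only if the $\delta$-neighbourhood of $\Sigma$ has length $O(1/\log(1/\delta))$.
3. Finite total amplitude cannot be weakened to boundedness, however narrow the band.

Adaptive regulators treat finitely many unknown frequencies [5], [6], and infinite-dimensional internal models treat infinitely many known ones [7]. Online prediction gives dimension-free error bounds that grow with the horizon [8]. Here the spectrum is unknown and may be continuous, the error has finite energy, and the bandwidth is sharp.

Several ingredients of the proofs are borrowed. Our polynomial recursion is a variant of the Rudin–Shapiro recursion, used for coefficient interpolation in [9] and underlying the $SU(2)$ nonlinear Fourier series [10]. The correction term in our forecast follows the idea of defensive forecasting [11]. The resulting passivity inequality resembles the one behind the $H_\infty$ optimality of LMS [12]. The bound for linear detectors is a finite-horizon Bode integral; compare [13].

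Section II formulates the problem and gives the lower bound on the level. Section III constructs the detector. Section IV proves the other two results, and Section V concludes.

*Notation.* The symbol $\|\cdot\|$ denotes a Hilbert space norm or an operator norm, and $\|\cdot\|_2$ is the norm of $L_2[0,\infty)$. The transpose, adjoint and pseudoinverse of $M$ are $M'$, $M^*$ and $M^+$. The $\delta$-neighbourhood of $\Sigma$ is $\Sigma_\delta$, and its Lebesgue measure is $|\Sigma_\delta|$. Constants $c$ are independent of the signals and may change from line to line.

## II. Formulation of the attack tracking problem

### A. The observer network

The plant, sensors and attacked observers of [1] are

$$
\begin{aligned}
&\dot x=Ax+B\xi,\quad x(0)=x_0\in\mathbf R^n,\qquad y_i=C_ix+D_i\xi+\bar D_i\xi_i,\\
&\dot{\hat x}_i=A\hat x_i+L_i\zeta_i+K_i\bar\zeta_i+f_i,\quad \hat x_i(0)=0,\qquad i=1,\dots,N.
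\end{aligned}
$$

Here $f_i$ is the attack, $\zeta_i=y_i-C_i\hat x_i$, and $\bar\zeta_i=\sum_l(\hat x_l-\hat x_i)$, summed over the in-neighbours of node $i$.

Stack the errors $x-\hat x_i$ into $e$, the attacks into $f$, the outputs $\zeta_i,\bar\zeta_i$ into $\zeta$, and the disturbances $\xi,\xi_1,\dots,\xi_N$ into $w$. Then

$$
\dot e=\mathcal Ae-\mathcal L\zeta+\mathcal Bw-f,\qquad \zeta=\mathcal Ce+\mathcal Dw,\qquad e(0)=\mathbf 1\otimes x_0. \tag{1}
$$

In (1), $\mathcal A=I_N\otimes A$, $\mathcal Bw=\mathbf 1\otimes B\xi$, and $\mathcal L$ collects the observer gains. The components of $\mathcal Ce$ are $C_ie_i$ and $\sum_l(e_i-e_l)$. The corresponding components of $\mathcal Dw$ are $D_i\xi+\bar D_i\xi_i$ and $0$.

### B. Background: the linear detector

The admissible attacks of [1] are

$$
f^0=Eq-\nu,\qquad \dot q=\Omega q+\Gamma\nu,\qquad q(0)=0,\qquad \nu\in L_2. \tag{2}
$$

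Its detector estimates the attack by $E\hat q$, where, from zero initial states,

$$
\dot{\hat e}=\mathcal A\hat e-\mathcal L\zeta+F_1\varphi-E\hat q,\qquad
\dot{\hat q}=\Omega\hat q+F_2\varphi,\qquad \varphi=\zeta-\mathcal C\hat e. \tag{3}
$$

Consider an attack $f=f^0+p$. The errors $\tilde e=e-\hat e$, $\tilde q=q-\hat q$ and $g=f-E\hat q$ obey

$$
\begin{aligned}
\dot{\tilde e}&=\mathcal A\tilde e-F_1\varphi+\mathcal Bw-g, &\qquad \varphi&=\mathcal C\tilde e+\mathcal Dw,\\
\dot{\tilde q}&=\Omega\tilde q-F_2\varphi+\Gamma\nu, & g&=E\tilde q-\nu+p.
\end{aligned} \tag{4}
$$

**Assumption 1.**

(i) $\Omega+\Gamma E$ is Hurwitz and $E(\ker\Omega)=\mathbf R^{Nn}$.

(ii) The system (4) is internally stable.

(iii) Every $\bar D_i$ has full row rank.

Part (i) says that the tracking loop is stable and has an integrator in each channel, as does the explicit model of [1]. It makes every constant or $L_2$ signal admissible, with $\|\nu\|_2$ bounded by a multiple of its norm. Part (ii) is guaranteed by the matrix inequalities of [1].

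Write $\mathbf w=(w,\nu)$, and let $\gamma_0$ be the $H_\infty$ norm of (4) from $\mathbf w$ to $g$.

Assumption 1 implies that $\mathcal C$ is injective. Indeed, if $\mathcal C\tilde e=0$, choose $\tilde q\in\ker\Omega$ with $E\tilde q=\mathcal A\tilde e$. This gives an equilibrium of the unforced system (4), so $\tilde e=0$.

### C. The enlarged attack model

Let $\Sigma=-\Sigma$ be a nonempty closed subset of $\mathbf R$. We allow

$$
f=f^0+p,\qquad p(t)=\int e^{j\omega t}\,d\mu(\omega), \tag{5}
$$

where $f^0$ satisfies (2) and $\mu$ is a finite complex vector measure on $\Sigma$ for which $p$ is real. Its total variation is $\|\mu\|$. For a series of sinusoids, $\|\mu\|<\infty$ means that the amplitudes are summable.

A *detector* is any causal map $\zeta\mapsto\hat f$ between locally square-integrable signals. It may be nonlinear, time-varying and centralized. As in [1], it is driven by $\zeta$ alone. A device that read $\hat x_i$ exactly could instead recover $f_i$ by differentiation.

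**Problem 1.** Given $\gamma$, find the sets $\Sigma$ for which some detector and some constant $c$ satisfy

$$
\|\hat f-f\|_2\le\gamma\|\mathbf w\|_2+c\,(\|x_0\|+\|\mu\|) \tag{6}
$$

for all $x_0$, all $\mathbf w\in L_2$ and all attacks (5). We then say that the detector *attains $\gamma$ on $\Sigma$*.

The detector (3) attains $\gamma_0$ on $\{0\}$.

### D. Attacks hidden by the disturbances

Let $\Pi$ be the orthogonal projector onto $\{w:\mathcal Dw\in\operatorname{im}\mathcal C\}$. Define

$$
\mathcal R(\omega)=\big((j\omega I-\mathcal A)\mathcal C^+\mathcal D+\mathcal B\big)\Pi,\qquad \rho(\omega)=\|\mathcal R(\omega)\|. \tag{7}
$$

**Lemma 1.** Under Assumption 1, if a detector attains $\gamma$ on $\Sigma$, then $\rho(\omega)\le\gamma$ for every $\omega\in\Sigma$.

*Proof.* We may assume $\rho(\omega)>0$. Choose a unit vector $b=\Pi b$ with $\|\mathcal R(\omega)b\|=\rho(\omega)$, real if $\omega=0$. Set $x_0=0$. Let $w(t)=\min(t,1)\operatorname{Re}(be^{j\omega t})$ on $[0,T]$, and $w=0$ afterwards.

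On $[0,T]$, the signals $e=-\mathcal C^+\mathcal Dw$ and $f=\mathcal Ae-\dot e+\mathcal Bw$ solve (1) with $\zeta=0$. There $f=p+f^0$, where $p=\operatorname{Re}(\mathcal R(\omega)be^{j\omega t})$ and $f^0$ is bounded, supported in $[0,1]$ and independent of $T$. Continue the attack as $p$ after time $T$.

By (6), the detector maps zero to zero. Causality gives $\hat f=0$ on $[0,T]$, and hence $\|p\|_{L_2(1,T)}\le\gamma\|w\|_2+c$. Divide by $\sqrt T$ and let $T\to\infty$. ∎

In particular, $\rho(0)\le\gamma_0$. The function $\rho$ is even and convex by (7).

It is also unbounded. By Assumption 1(iii), for a unit vector $b=\mathbf 1\otimes v$ there is a $w^\circ$ with

$$
\mathcal Dw^\circ=\mathcal Cb,\qquad \mathcal Bw^\circ=0. \tag{8}
$$

Thus $\mathcal C^+\mathcal D\Pi w^\circ=b\ne0$. Consequently, each $\gamma>\gamma_0$ determines a unique $\sigma(\gamma)>0$ with

$$
\rho(\sigma(\gamma))=\gamma .
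$$

For example, take a scalar plant on a strongly connected graph, with scalar measurements, $D_i=0$ and $\bar D_i=1$. Then

$$
\sigma(\gamma)^2=\Big(\frac{\gamma^2}{N}-BB'\Big)\sum_iC_i^2-A^2 .
$$

## III. Design of a detector with maximal bandwidth

A noncausal filter can recover $p$ exactly with disturbance gain $\rho(\omega)$. The detector (3) is causal and has gain $\gamma_0$, but does not track $p$. We will apply the noncausal filter to a forecast of the innovation $\varphi$ and leave the remainder to (3). The difficulty is to make the combined gain approach the maximum of the two gains, rather than a multiple of their sum.

### A. A passive forecast

Let $\mathcal H$ be a real separable Hilbert space. For a polynomial $P(z)=\sum_lP_lz^l$ with coefficients in $\mathcal H$, put

$$
\|P\|^2=\sum_l\|P_l\|^2,\qquad \|P\|_\infty=\max_{|z|=1}\|P(z)\|,
$$

where $P(z)$ lies in the complexification of $\mathcal H$. For a sequence $p=(p_k)_{k\ge0}$ in $\mathcal H$, put

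$$
\langle P,p\rangle=\sum_l\langle P_l,p_l\rangle,\qquad \|p\|_*=\sup_{\|P\|_\infty\le1}\langle P,p\rangle .
$$

Let $p(t)$ be as in (5). Moving the sum inside the integral against $\mu$ gives

$$
\begin{aligned}
\|p\|_*&\le\|\mu\| &&\text{for the samples } p_k=p(\theta+k\ell),\\
\|p\|_*&\le\sqrt\ell\,\|\mu\| &&\text{for the blocks } p_k=p(\theta+k\ell+\cdot)\in L_2(0,\ell).
\end{aligned} \tag{9}
$$

A *forecast* for a sequence $y$ is a sequence of Borel functions $\hat p_k$ of $y_0,\dots,y_{k-1}$. Its residual is $d=y-\hat p$.

**Lemma 2.** Let $W$ be a bounded invertible operator on $\mathcal H$, and let $\varepsilon>0$. There are a forecast and a constant $c$ such that, whenever $y=p+u$,

$$
\langle Wd,d-u\rangle\le\varepsilon(\|d\|^2+\|u\|^2)+c\|p\|_*^2 . \tag{10}
$$

The inner product and the $\ell_2$ norms are taken over any finite horizon $0\le k<K$.

*Proof.* Fix $\beta>0$ and $\lambda>1$. Put $\kappa=\lambda^2/(\lambda-1)$, so that $\kappa/\lambda+\lambda=\kappa$. Let $s_k=(\sum_{l<k}\|d_l\|^2)^{1/2}$.

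Starting from $P_0=0$ and $Q_0=1$, define $\mathcal H$-valued polynomials $P_k$ and scalar polynomials $Q_k$ by

$$
\begin{aligned}
P_{k+1}&=P_k+Q_kd_k,\\
s_{k+1}Q_{k+1}&=z\Big[s_kQ_k-\frac{\langle d_k,P_k(z)\rangle}{\lambda^2s_k}+(s_{k+1}-s_k)z^k\Big].
\end{aligned}
$$

The inner product here is taken coefficient by coefficient. If $s_k=0$, set $Q_{k+1}=z^{k+1}$ instead. By induction, $\deg P_k<k$ and $Q_k$ is monic of degree $k$.

We claim that, on the unit circle,

$$
\|P_k(z)\|^2+\lambda^2s_k^2|Q_k(z)|^2\le\kappa^2s_k^2 . \tag{11}
$$

The claim is trivial for $k=0$. If $s_k=0$, it holds at $k+1$ because $1+\lambda^2\le\kappa^2$. Otherwise, assume it at $k$ and put $r=s_{k+1}/s_k$. The cross terms cancel in the following sum, and the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\|P_k(z)+Q_k(z)d_k\|^2+\Big|\lambda s_kQ_k(z)-\frac{\langle d_k,P_k(z)\rangle}{\lambda s_k}\Big|^2
&\le\Big(1+\frac{r^2-1}{\lambda^2}\Big)\kappa^2s_k^2\\
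&\le\Big(1+\frac{r-1}{\lambda}\Big)^2\kappa^2s_k^2 .
\end{aligned}
$$

By the triangle inequality, the pair $(P_{k+1}(z),\lambda s_{k+1}Q_{k+1}(z))$ has norm at most

$$
\kappa s_k+(\kappa/\lambda+\lambda)(s_{k+1}-s_k)=\kappa s_{k+1}.
$$

This proves (11). Since $Q_k$ is monic, Parseval's identity now yields

$$
\|P_k\|_\infty\le\kappa s_k,\qquad \|Q_k-z^k\|^2\le\alpha:=(\kappa/\lambda)^2-1 . \tag{12}
$$

Note that $\alpha\to0$ as $\lambda\to\infty$.

Put $R_k=P_k-\sum_{l<k}d_lz^l$. Let $h_k=\sum_{l<k}Q_{k,l}R_{k,l}$, where the second index selects a coefficient. Since $R_{k+1}=R_k+(Q_k-z^k)d_k$, we have

$$
\|R_{k+1}\|^2\le\|R_k\|^2+2\langle d_k,h_k\rangle+\alpha\|d_k\|^2 . \tag{13}
$$

Define the forecast by

$$
\hat p_k=-\sum_{l<k}Q_{k,l}\,y_l+2\beta(W^*)^{-1}h_k .
$$

It uses only earlier observations, and $\sum_{l\le k}Q_{k,l}y_l=d_k+2\beta(W^*)^{-1}h_k$. Pair this identity with $Wd_k$, sum over $k<K$ and use (13):

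$$
\langle WP_K,y\rangle\ge\langle Wd,d\rangle+\beta\|R_K\|^2-\alpha\beta\|d\|^2 .
$$

On the other hand, $y=p+u$ and (12) give

$$
\langle WP_K,y\rangle\le\kappa\|W\|\|d\|\|p\|_*+\langle Wd,u\rangle+\|W\|\|R_K\|\|u\| .
$$

Combining the two and maximizing over $\|R_K\|$, we obtain

$$
\langle Wd,d-u\rangle\le\frac{\|W\|^2}{4\beta}\|u\|^2+\alpha\beta\|d\|^2+\kappa\|W\|\|d\|\|p\|_* .
$$

Choose $\beta=\|W\|^2/(4\varepsilon)$, and then $\lambda$ with $\alpha\beta\le\varepsilon/2$. Young's inequality gives (10). ∎

**Lemma 3.** Let $M_0,M_1,M_2$ be operators into a common Hilbert space, with $M_0$ and $M_1$ defined on $\mathcal H$. Suppose that $[M_0\ M_2]$ and $[M_1\ M_2]$ have norms less than $\gamma$. There is a forecast such that, whenever $y=p+u$ and $u,v\in\ell_2$,

$$
\|M_1(u-d)+M_0d+M_2v\|\le\gamma(\|u\|^2+\|v\|^2)^{1/2}+c\|p\|_* .
$$

*Proof.* Let $b\gamma$ be the larger of the two norms, so that $b<1$. Put $M=(\gamma^2I-M_2M_2^*)^{1/2}$. For $i=0,1$,

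$$
M_iM_i^*\le M^2-(1-b^2)\gamma^2I\le b^2M^2 .
$$

Thus $B_i=M^{-1}M_i$ has norm at most $b$, and $W=I-B_1^*B_0$ is invertible. Expanding the squares gives

$$
\|B_1(u-d)+B_0d\|^2-\|u\|^2\le-(1-b^2)(\|u-d\|^2+\|d\|^2)+2\langle Wd,d-u\rangle .
$$

Apply Lemma 2 with $\varepsilon=(1-b^2)/6$. Since $\|d\|^2+\|u\|^2\le3(\|u-d\|^2+\|d\|^2)$, the right-hand side is at most $c\|p\|_*^2$ on every horizon. The result follows because $[M\ M_2]$ has norm $\gamma$. ∎

### B. Causal replacement of a noncausal filter

A *filter* will mean convolution on $\mathbf R$ with a finite real matrix measure. Its norm is its operator norm on $L_2(\mathbf R)$. Signals in $L_2[0,\infty)$ are extended by zero, while $p$ is given by (5) on the whole line.

**Lemma 4.** Let $\Phi,G,\Psi$ be filters such that $\Phi$ is causal, $\Phi\Phi^*=I$, and $\Psi$ has a Schwartz kernel. Suppose $\|G\|<\gamma$ and $\|G-\Psi\Phi\|<\gamma$. There is a causal map $\mathcal N$ such that, whenever $y=p+\Phi\mathbf w+r$ on $[0,\infty)$ with $\mathbf w,r\in L_2$,

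$$
\|\mathcal Ny-\Psi p-G\mathbf w\|_2\le\gamma\|\mathbf w\|_2+c(\|\mu\|+\|r\|_2).
$$

*Proof. Step 1: a rough estimate.* Write $y=p+u$. For $\tau>0$, apply Lemma 3 with $M_1=I$ and $M_0=M_2=0$ on each grid $\theta+k\tau$, $0\le\theta<\tau$. This estimates $p(t+\tau)$ from samples of $y$ up to time $t$. Integrating the squared errors over $\theta$ and using (9) bounds the $L_2$ error by $c(\|u\|_2+\sqrt\tau\|\mu\|)$, with $c$ independent of $\tau$.

For $\tau\le0$, the estimate $y(t+\tau)$, with $y=0$ at negative times, obeys the same bound with $|\tau|$. Integrate these estimates against $\phi(-\tau)$, where $\phi$ is a rapidly decreasing kernel. Minkowski's inequality gives a causal map $\mathcal E_\phi$ with

$$
\|\mathcal E_\phi y-\phi*p\|_2\le c\int\|\phi(\tau)\|\big(\|u\|_2+|\tau|^{1/2}\|\mu\|\big)\,d\tau . \tag{14}
$$

*Step 2: blocks.* Choose $\gamma_1<\gamma$ above both norms in the hypothesis. Put

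$$
u_0=\Phi\mathbf w,\qquad v=(I-\Phi^*\Phi)\mathbf w,
$$

$$
M_0=-G\Phi^*,\qquad M_1=\Psi+M_0,\qquad M_2=-G(I-\Phi^*\Phi).
$$

Since $\Phi^*\Phi$ is an orthogonal projector, $\|u_0\|^2+\|v\|^2=\|\mathbf w\|_2^2$ in $L_2(\mathbf R)$, and $M_0u_0+M_2v=-G\mathbf w$. Also, $[M_0\ M_2]$ and $[M_1\ M_2]$ have norms $\|G\|$ and $\|G-\Psi\Phi\|$, respectively.

Fix $\ell>0$ and $\theta\in[0,\ell)$. Let $I_k=[\theta+(k-1)\ell,\theta+k\ell)$ for $k\ge0$. For a filter $\Theta$, put $\Theta^\theta=\sum_k1_{I_k}\Theta1_{I_k}$. This acts on every block as the same operator on $L_2(0,\ell)$, of norm at most $\|\Theta\|$.

On these blocks, $y=p+u$ with $u=u_0+r-p1_{[-\ell,0)}$. Apply Lemma 3 to the block operators at level $\gamma_1$, and call the forecast $\hat p^\theta$. Using $u-d=\hat p^\theta-p$ and (9), we obtain

$$
\|\Psi^\theta\hat p^\theta-\Psi^\theta p+M_0^\theta u_0+M_2^\theta v\|_2
\le\gamma_1\|\mathbf w\|_2+c_\ell(\|\mu\|+\|r\|_2), \tag{15}
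$$

uniformly in $\theta$. On each block, $\Psi^\theta\hat p^\theta$ depends only on earlier blocks of $y$.

*Step 3: averaging.* Times $t\ge0$ and $t'$ share a block for a fraction $(1-|t-t'|/\ell)_+$ of the offsets $\theta$. Hence, on $t\ge0$, the average of $\Theta^\theta$ is the filter $\Theta_\ell$ whose kernel is that of $\Theta$ multiplied by $(1-|\tau|/\ell)_+$. By dominated convergence, the kernel of $\Theta-\Theta_\ell$ tends to zero in total variation as $\ell\to\infty$.

Let $\phi$ be the kernel of $\Psi-\Psi_\ell$, and define

$$
\mathcal Ny=\frac1\ell\int_0^\ell\Psi^\theta\hat p^\theta\,d\theta+\mathcal E_\phi y .
$$

The integrands are measurable because forecasts are Borel. The integrals converge for every locally square-integrable $y$, by causality and (14)–(15) applied to its truncations.

The error $\mathcal Ny-\Psi p-G\mathbf w$ equals the average of the signal in (15) plus

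$$
(\mathcal E_\phi y-\phi*p)+(M_0-M_{0,\ell})u_0+(M_2-M_{2,\ell})v .
$$

By (14), the total coefficient of $\|\mathbf w\|_2$ is $\gamma_1+o(1)$ as $\ell\to\infty$. Fix $\ell$ large enough. ∎

### C. The main result

**Theorem 1.** Suppose Assumption 1 holds, and let $\gamma>\gamma_0$.

(i) If $\Sigma$ contains a frequency with $|\omega|>\sigma(\gamma)$, no detector attains $\gamma$ on $\Sigma$.

(ii) If $\Sigma\subset(-\sigma(\gamma),\sigma(\gamma))$, then for every $h\ge0$ the level $\gamma$ is attained on $\Sigma$ by adding a correction to the output $E\hat q$ of (3). At time $t$, the correction uses $\varphi$ only up to time $t-h$.

In particular, for compact $\Sigma$, the infimum of attainable levels equals $\max_\Sigma\rho$ whenever this number is at least $\gamma_0$.

*Proof.* Part (i) follows from Lemma 1.

For (ii), stability of (4) gives stable rational filters $H,Z,\Phi_0,G$ such that, on $[0,\infty)$,

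$$
\varphi=Hp+\Phi_0\mathbf w+r_1,\qquad g=Zp+G\mathbf w+r_2 . \tag{16}
$$

Here $\|G\|=\gamma_0$, and the transients satisfy $\|r_i\|_2\le c(\|x_0\|+\|\mu\|)$.

Define

$$
Y=\big((I-\mathcal C\mathcal C^+)\mathcal D\big)^+(I-\mathcal C\mathcal C^+),\qquad X=\mathcal C^+(I-\mathcal DY).
$$

Since $\mathcal C$ is injective, $Y\varphi=(I-\Pi)w$ and $X\varphi=\tilde e+\mathcal C^+\mathcal D\Pi w$. Put

$$
\Psi_0(s)=(\mathcal A-sI)X+\mathcal BY-F_1 .
$$

At frequency $\omega$, the first equation of (4) gives $\Psi_0\varphi=g-\mathcal R(\omega)w$. Therefore

$$
\Psi_0H=Z,\qquad G-\Psi_0\Phi_0=[\mathcal R\ \ 0]. \tag{17}
$$

Choose a smooth even function $\chi$ with values in $[0,1]$, equal to one on $\Sigma$ and compactly supported in $(-\sigma(\gamma),\sigma(\gamma))$. Then

$$
G-\chi\Psi_0\Phi_0=(1-\chi)G+\chi[\mathcal R\ \ 0]
$$

has norm less than $\gamma$.

For $\varepsilon>0$, rational spectral factorization gives a real $V$, proper and stable together with its inverse, such that $VV^*=\Phi_0\Phi_0^*+\varepsilon^2I$. Set

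$$
\Phi=e^{-sh}V^{-1}[\Phi_0\ \ \varepsilon I],\qquad \Psi=e^{sh}\chi\Psi_0V .
$$

Then $\Phi$ is causal, $\Phi\Phi^*=I$, and $\Psi$ has a real Schwartz kernel. Moreover,

$$
[G\ \ 0]-\Psi\Phi=\big[\,G-\chi\Psi_0\Phi_0\ \ \ {-\varepsilon\chi\Psi_0}\,\big]
$$

has norm less than $\gamma$ when $\varepsilon$ is small.

The available signal $y=e^{-sh}V^{-1}\varphi$ equals $\tilde p+\Phi(\mathbf w,0)+r$, where $\tilde p=e^{-sh}V^{-1}Hp$. The measure of $\tilde p$ has total variation at most $c\|\mu\|$, and $\|r\|_2\le c(\|x_0\|+\|\mu\|)$. By (17), $\Psi\tilde p=Zp$.

Apply Lemma 4 to $\Phi$, $[G\ 0]$ and $\Psi$, and set $\hat f=E\hat q+\mathcal Ny$. Since $\hat f-f=\mathcal Ny-g$, (16) gives (6). The last assertion follows from (ii) and Lemma 1. ∎

On a strongly connected graph, the nodes can forward their innovations and each compute the correction. This takes more communication than (3). However, any bounded forwarding time can be absorbed into $h$ without changing the level.

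## IV. Limits of linear detection and of the attack class

The remaining lower bounds use a reduction to differentiation. Take $b=\mathbf 1\otimes v$ and $w^\circ$ from (8). For scalar signals $a\in C^1$ and $u\in L_2$, set

$$
x_0=a(0)v,\qquad w=w^\circ u,\qquad p=(\mathcal A-\mathcal L\mathcal C)b\,a-b\,\dot a,\qquad f^0=-\mathcal L\mathcal Cb\,u . \tag{18}
$$

Then (1) gives $e=ba$ and $\zeta=\mathcal Cb\,(a+u)$.

Given a detector, let $\hat f$ be its response to $\zeta=\mathcal Cb\,y$. Define the causal scalar map $\Delta y=b'(\mathcal A-\mathcal L\mathcal C)b\,y-b'\hat f$. Substitution shows that

$$
\Delta(a+u)-\dot a=b'(f-\hat f)+b'\mathcal Ab\,u . \tag{19}
$$

### A. Linear detectors

**Theorem 2.** Suppose Assumption 1 holds and $\Sigma$ is compact. A linear detector, possibly time-varying and infinite-dimensional, attains some finite level on $\Sigma$ if and only if

$$
\limsup_{\delta\to0}\ |\Sigma_\delta|\log(1/\delta)<\infty . \tag{20}
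$$

*Proof.* Write $e_\omega(t)=e^{j\omega t}$. By (19), a linear detector with a finite level gives a causal linear $\Delta$, extended to complex signals, with

$$
\|\Delta u\|_2\le c\|u\|_2,\qquad \sup_{\omega\in\Sigma}\|\Delta e_\omega-j\omega e_\omega\|_2\le c . \tag{21}
$$

Conversely, given a real causal linear $\Delta$ satisfying (21), apply it componentwise and put

$$
\hat f=E\hat q+(\mathcal AX+\mathcal BY-F_1)\varphi-X\Delta\varphi .
$$

This attains a finite level by (16), (17) and Minkowski's inequality. It remains to show that such a $\Delta$ exists exactly when (20) holds.

*Necessity.* Put $J=(s+1)^{-1}(\Delta+I)$ and $S=I-J$. By (21), $\|Se_\omega\|_2\le c$ on $\Sigma$. On $L_2(0,T)$, the filter $(s+1)^{-1}$ has squared Hilbert–Schmidt norm at most $T/2$. Hence $\|J\|_{HS}^2\le cT$ there.

For orthonormal $u_1,\dots,u_m\in L_2(0,T)$, we claim that

$$
\prod_{l=1}^m\|Su_l\|^2\ge\exp\big(-m-\|J\|_{HS}^2\big). \tag{22}
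$$

By causality, the kernel of $J$ is lower triangular. It can be approximated in Hilbert–Schmidt norm by strictly lower triangular step kernels. We may therefore assume that $J$ is nilpotent and has finite rank.

Extend the $u_l$ to an orthonormal basis of a finite-dimensional space containing the ranges of $J$ and $J^*$. On this space, $\operatorname{tr}J=0$ and $\det S=1$. With $b_l=\|Su_l\|^2$, we get $\sum(b_l-1)=\|J\|_{HS}^2$, and Hadamard's inequality gives $\sum\log b_l\ge0$. Since each $b_l-1-\log b_l$ is nonnegative,

$$
\|J\|_{HS}^2\ge\sum_l(b_l-1-\log b_l)\ge\sum_{l\le m}(-1-\log b_l).
$$

This proves (22).

Now take a maximal $\delta$-separated subset $\{\omega_1,\dots,\omega_m\}$ of $\Sigma$, so that $|\Sigma_\delta|\le4\delta m$. The Montgomery–Vaughan inequality [14] states that

$$
\int_0^T\Big|\sum_la_le^{j\omega_lt}\Big|^2dt\ge(T-2\pi/\delta)\sum_l|a_l|^2 .
$$

Take $T=4\pi/\delta$. An orthonormal basis of the span of these exponentials then satisfies

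$$
\sum_l\|Su_l\|^2\le\frac2T\sum_l\|Se_{\omega_l}\|^2\le\frac{cm}T .
$$

The arithmetic–geometric mean inequality and (22) give $m(\log T-c)\le cT$, which implies (20).

*Sufficiency.* Let $\Sigma\subset[-\sigma,\sigma]$ and $\delta_k=2^{-k/8}$ for $k\ge1$. Choose smooth even functions $\psi_k$ with values in $[0,1]$, equal to one on $\Sigma$ and supported in $\Sigma_{\delta_k}$, with $|\psi_k^{(l)}|\le c\delta_k^{-l}$ for $l\le3$. Define

$$
U_k(s)=\frac1\pi\int\frac{\psi_k(\theta)}{s-j\theta}\,d\theta,\qquad \Delta_k(s)=s\big(1-e^{-kU_k(s)}\big).
$$

In the right half-plane, $\operatorname{Re}U_k$ is nonnegative and has boundary values $\psi_k$. Thus $|\Delta_k(s)|\le2|s|$ there, and

$$
|\Delta_k(j\omega)-j\omega|\le\sigma e^{-k},\qquad\omega\in\Sigma .
$$

For $|s|\ge2(\sigma+1)$, condition (20) gives $|kU_k(s)|\le c/|s|$. Hence the $H_\infty$ norms of the $\Delta_k$ are uniformly bounded.

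The Hilbert transform preserves $L_2$ Sobolev norms, so Sobolev embedding gives $|U_k^{(l)}|\le c\delta_k^{-l-1}$ on the imaginary axis for $l=1,2$. Together with Cauchy's estimate at large $|s|$, this bounds the first two derivatives of $\Delta_k$ on the axis by $ck^22^{k/2}$.

Set $\Delta y=0$ on $[0,2)$. On $[2^k,2^{k+1})$, let $\Delta y$ be the output of $\Delta_k$ with input $y1_{[2^{k-1},\infty)}$. Each input time is used in at most two intervals, so $\Delta$ is bounded on $L_2$.

For the input $e_\omega$ with $\omega\in\Sigma$, the steady-state error on the $k$th interval has norm at most $\sigma e^{-k}2^{k/2}$. The transient, up to a shift and a phase, is a signal $r$ with Laplace transform

$$
\frac{\Delta_k(s)-\Delta_k(j\omega)}{s-j\omega}.
$$

At $s=j\theta$, the derivative of this function has modulus at most $ck^22^{k/2}/(1+|\theta-\omega|)$. By Plancherel's theorem, $\|t\,r(t)\|_2\le ck^22^{k/2}$. After the waiting time $2^{k-1}$, the transient therefore has norm at most $ck^22^{-k/2}$. Both errors are summable in $k$, which proves (21). ∎

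Every set containing an interval violates (20), so nonlinearity is essential in Theorem 1. The condition also separates countable sets. It holds for $\{0\}\cup\{\pm1/\log k:k\ge2\}$ and fails for $\{0\}\cup\{\pm1/\sqrt{\log k}:k\ge2\}$.

### B. Bounded attacks

**Theorem 3.** Suppose Assumption 1 holds. For every detector and every $\sigma>0$, there are $x_0$, $\mathbf w\in L_2$ and an attack $f=f^0+p$ such that $\hat f-f\notin L_2$. Here $f^0\in L_2$, while $p$ is bounded on $\mathbf R$, has spectrum in $[-\sigma,\sigma]$, and tends to zero as $t\to\infty$.

*Proof.* For a real Schwartz function $a$ with spectrum in $[-\sigma,\sigma]$, put

$$
\alpha(a)=\|\dot a\|_{L_2(-1,0)},\qquad\beta(a)=\|a\|_{L_2(-\infty,0)} .
$$

The restrictions of these functions are dense in $L_2(-\infty,0)$. Indeed, the Fourier transform of a nonzero $L_2$ function supported on a half-line cannot vanish on an interval. It follows that $\alpha/\beta$ is unbounded, since otherwise every function in $L_2(-1,0)$ would have a square-integrable derivative.

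For each $m$, choose such a function with $\alpha=1$ and $\beta\le2^{-m}$. List $N_m$ copies of it, each divided by $\sqrt{N_m}$. For large enough $N_m$, the resulting sequence and its derivatives tend to zero uniformly. Its values $\alpha_l,\beta_l$ satisfy $\sum\alpha_l^2=\infty$ and $\sum\beta_l^2<\infty$.

Let $a_l$ be the $l$th function translated by $t_l$. Put $\phi_l=|a_l|+|\dot a_l|$ and $u_l=a_l1_{(-\infty,t_l]}$. Starting from $t_0=0$, choose $t_l>2t_{l-1}+2$ successively so large that

- $\phi_l\le2^{-l-1}\min(1,\alpha_1,\dots,\alpha_{l-1})$ on $(-\infty,t_l/2]$;
- $\sum_{k<l}\phi_k\le2^{-l}$ on $[t_l/2,\infty)$;
- $\sum_{k<l}\int|u_ku_l|\le2^{-l}$.

For any signs $\epsilon_l$, set $a=\sum\epsilon_la_l$ and $u=-\sum\epsilon_lu_l$. By the first two properties, the series for $a$ and $\dot a$ converge boundedly and locally uniformly, and their sums tend to zero as $t\to\infty$. Their spectra lie in $[-\sigma,\sigma]$. The third property gives $u\in L_2$.

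On $[0,t_l]$, the signal $a+u$ depends only on $\epsilon_1,\dots,\epsilon_{l-1}$, and hence so does $\Delta(a+u)$. By the parallelogram law, we can choose $\epsilon_l$ so that

$$
\Big\|\Delta(a+u)-\sum_{k\le l}\epsilon_k\dot a_k\Big\|_{L_2(t_l-1,t_l)}\ge\alpha_l .
$$

The terms with $k>l$ change this norm by at most $\alpha_l/2$. Thus $\|\Delta(a+u)-\dot a\|_2^2\ge\sum\alpha_l^2/4=\infty$. Equations (18) and (19) complete the proof. ∎

## V. Conclusion

Under Assumption 1, an arbitrarily small increase in the $H_\infty$ level of the detector of [1] allows a whole band of unknown attack frequencies to be tracked. The supremal bandwidth is the positive root of $\rho(\sigma)=\gamma$. No linear detector covers any band, and no detector tracks all bounded attacks in a band with finite error energy.

We have not decided whether the endpoint $\sigma(\gamma)$ can be included. The constant $c$ in (6) depends on the band, the level and the delay, and has not been optimized. The construction stores the entire past and relays innovations across the network; how far these two costs can be reduced remains open.
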